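# On the tail of a spherically symmetric distribution with a given growth of the expected number of facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the growth of the expected facet number of the convex hull of $N$ i.i.d. points reveals about their distribution. The distribution is spherically symmetric, has no atom at the origin, and lives in a fixed dimension $d\ge2$. We prove converses to the three classical asymptotic results. The expected facet number has a finite limit if and only if the radial tail is regularly varying. It tends to infinity and varies slowly if and only if the radius is in the Gumbel domain of attraction. It is regularly varying with positive index if and only if the support is bounded and the radial tail is regularly varying at its endpoint. We also give an integral test for a nondecreasing lower bound on the expected facet number to force bounded support. The test is sharp for bounds of subpolynomial growth. The critical power of $\log N$ is the Gaussian one, $(d-1)/2$, when $d\ge3$, but in the plane it is $1$.

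## 1. Introduction

Fix $d\ge 2$, and let $X,X_1,X_2,\dots$ be independent points with a common spherically symmetric distribution in $\mathbb R^d$, where $P(X=0)=0$. Write $F_N$ and $V_N$ for the numbers of facets and vertices of the convex hull of $X_1,\dots,X_N$, $N\ge d+1$.

After the work of Rényi and Sulanke [13] and Raynaud [12] on particular distributions, Carnal [4] studied three families in the plane, with polynomial, exponential and truncated tails. Dwyer [6] estimated the order of $\mathbb E[F_N]$ for these families in every dimension. Zhao, Tong and Huang [14] found an integration formula for $\mathbb E[F_N]$ and used it to compute asymptotic values. For the first family $\mathbb E[F_N]$ converges, for the second it grows slowly, and for the third it grows like a power of $N$.

All these results assume a regular tail and deduce regular behaviour of $\mathbb E[F_N]$. We ask the reverse question: *does regular behaviour of $\mathbb E[F_N]$ force the distribution into one of the three families?* The difficulty is that $\mathbb E[F_N]$ measures no lengths and depends nonlinearly on the tail, so oscillations of the tail might cancel in it.

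Our main contribution is a positive answer. The second family has to be understood as the whole Gumbel domain, and the third has to include the index zero. No density or smoothness is assumed. In Section 3 we reduce the question to a nonlinear integral equation and solve it asymptotically. In Section 4 we deduce the three characterizations. In Section 5 we drop all regularity and determine how many facets force the support to be bounded.

We use the following notation. Put
$$F(x)=P(|X|>x),\qquad G(x)=P(X^{(1)}>x),\qquad K(x)=P\Big(\sqrt{(X^{(1)})^2+(X^{(2)})^2}>x\Big).$$
Let $\operatorname{dist}$ be the distance between the origin and the affine hull of $X_1,\dots,X_d$, and let $H(x)=P(\operatorname{dist}>x)$. Put $x^*=\sup\{x:F(x)>0\}$ and
$$\theta=\frac2{d-1}.$$
A positive function $f$ is regularly varying with index $\alpha$, at $\infty$ or at $0$, if $f(\lambda x)/f(x)\to\lambda^\alpha$ there for every $\lambda>0$. It is slowly varying if $\alpha=0$. A sequence $(c_N)$ is identified with the function $c_{\lfloor x\rfloor}$. The letters $c,C$ denote positive constants that may change from line to line.

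## 2. Related work

The closest earlier work is by Hashorva [8]. He extended Carnal's planar result to the Gumbel domain. He also observed that, in the plane, regular variation of $\mathbb E[V_N]$ is equivalent to an asymptotic relation between $H$ and $G$, and remarked that this relation is not straightforward to check for a given $F$. Our Lemma 1 is that observation in dimension $d$. The new step is to solve the relation.

Hashorva and Pakes [9] showed that multiplication by a beta variable preserves domains of attraction in both directions. We use this to pass between $F$, $K$ and $G$. Limit distributions for polynomial tails are studied in [1, 10].

The sufficiency parts of Theorems 2–4 are essentially known [4, 6, 8, 14]. To our knowledge the necessity parts are new, even for $d=2$. They are Mercerian theorems in the sense of [3, Chapter 5]. The Drasin–Shea theorem treated there concerns the ratio of a function and one linear transform of it, whereas here we know only a relation between the transforms of $K$ and $K^d$.

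For irregular tails, Devroye [5] showed that $\mathbb E[V_N]$ can oscillate between bounded and almost linear values. Bárány, Fradelizi, Goaoc, Hubard and Rote [2] compared $\mathbb E[V_N]$ with the wet part of an arbitrary measure and showed that a logarithmic loss is unavoidable. Pafis [11] proved that the loss disappears exactly when the wet part is doubling. Section 5 makes no doubling assumption. Its planar example borrows from [2, 5] the idea of concentric circles with rapidly decreasing masses.

## 3. An integral equation

The expected facet number is given by [12]
$$\mathbb E[F_N]=\binom Nd\int_0^\infty\big[G(x)^{N-d}+(1-G(x))^{N-d}\big]\,|\mathrm dH(x)|. \tag{1}$$
Let $R_1,\dots,R_d$ have tail $K$ and let $\Theta$ be a uniform angle, all independent. Theorem 1 of [14] states that
$$\operatorname{dist}\overset{\text{law}}=\min_i R_i\,|\cos\Theta|,\qquad K(x)=\mathbb E\big[(1-x^2/|X|^2)^{(d-2)/2};\,|X|>x\big]. \tag{2}$$
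Since we allow $|X|$ to have atoms, Appendix A.1 includes a short verification of the first identity. We also have $|X^{(1)}|\overset{\text{law}}=R_1|\cos\Theta|$.

The variable $S=-\log|\cos\Theta|$ has density $w(s)=\frac2\pi(e^{2s}-1)^{-1/2}$ on $(0,\infty)$. With $u(t)=K(e^t)$, $g(t)=2G(e^t)$ and $h(t)=H(e^t)$, we obtain
$$g(t)=\int_0^\infty u(t+s)w(s)\,\mathrm ds,\qquad h(t)=\int_0^\infty u(t+s)^dw(s)\,\mathrm ds. \tag{3}$$
The function $g$ decreases continuously and strictly from $1$ to $0$ on $(-\infty,\log x^*)$; see Lemma 2. Let $\tau$ be its inverse, and for $0<p<1$ put
$$\Phi(p)=h(\tau(p)),\qquad A(p)=\Phi(p)/p^d .$$
Set $\Phi(0)=0$ and $\Phi(1)=1$. Jensen's inequality gives $A\ge1$, and (1) becomes
$$\mathbb E[F_N]=\binom Nd\int_0^1\big[(1-p/2)^{N-d}+(p/2)^{N-d}\big]\,\mathrm d\Phi(p). \tag{4}$$

**Lemma 1.** *If $\mathbb E[F_N]$ is regularly varying, its index lies in $[0,1]$. For $\alpha\in[0,1]$, it is regularly varying with index $\alpha$ if and only if $A$ is regularly varying at $0$ with index $-\alpha$. In that case*
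$$\mathbb E[F_N]\sim \frac{2^d\,\Gamma(d+1-\alpha)}{d!}\,A(2/N).$$

We must therefore solve $h=\Phi(g)$ for the unknown $u$ when only the asymptotic form of $\Phi$ is given. For $k\ge0$ define
$$m(k)=\mathbb E|\cos\Theta|^k=\frac{\Gamma(\frac{k+1}2)}{\sqrt\pi\,\Gamma(\frac k2+1)},\qquad c_d(k)=\frac{2^d\,m(dk)}{m(k)^d}.$$
The function $\log m$ is strictly convex, and $m(k)\sim(2/(\pi k))^{1/2}$ as $k\to\infty$. Hence $c_d$ is an increasing bijection from $[0,\infty)$ onto $[2^d,\infty)$.

**Theorem 1.** *Suppose that $A$ is regularly varying at $0$ with index $-\alpha$, where $\alpha\in[0,1]$, and that $A(p)\to A_0\in(1,\infty]$ as $p\to0$. Put $\varepsilon(p)=A(p)^{-\theta}$, $\varepsilon_0=A_0^{-\theta}\in[0,1)$ and $\gamma=\theta\alpha$. Then, for $0<q\le1$,*
$$\lim_{p\to0}\frac{\tau(qp)-\tau(p)}{\varepsilon(p)}=\sigma_0(q):=\begin{cases}\beta^{-1}\log(1/q),&\alpha=0,\\ b\,(1-q^\gamma),&\alpha>0.\end{cases}$$
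*Here $b>0$ depends only on $d$ and $\alpha$. If $A_0<\infty$, then $\beta=\varepsilon_0k$, where $c_d(k)=2^dA_0$. If $A_0=\infty$, then $\beta=\frac2\pi d^{1/(d-1)}$.*

Lemma 1 and Theorem 1 are proved in Appendix A.

## 4. Characterization of the three families

The proofs for this section are given in Appendix B.

### 4.1. Convergence and polynomial tails

**Theorem 2.** *The sequence $\mathbb E[F_N]$ has a finite limit if and only if $F(x)=x^{-k}L(x)$ for some $k\ge0$ and some $L$ slowly varying at infinity. The limit is $c_d(k)$, and it determines $k$.*

**Example 1.** We have $c_2(0)=4$, $c_2(1)=\pi^2/2$ and $c_2(2)=6$. Thus the expected number of edges of the planar hull tends to $6$ exactly when $x^2F(x)$ is slowly varying.

### 4.2. Slow growth and exponential tails

The radius $|X|$ is in the *Gumbel domain* if there is a positive function $v$ such that
$$\frac{F\big(x(1+t\,v(x))\big)}{F(x)}\to e^{-t}\quad\text{as }x\uparrow x^*,\text{ for every }t\in\mathbb R. \tag{5}$$
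Necessarily $v(x)\to0$ [9, (4.5)]. This class contains the exponential tails of [4, 14] under their regularity conditions, and it permits $x^*<\infty$. Define $x_N$ by $G(x_N)=1/N$.

**Theorem 3.** *The sequence $\mathbb E[F_N]$ is slowly varying and tends to infinity if and only if (5) holds. In that case*
$$\mathbb E[F_N]\sim\frac{\pi^{\frac{d-1}2}2^{\frac{d+1}2}}{\sqrt d}\,v(x_N)^{-\frac{d-1}2},\qquad \log\frac{x_{2N}}{x_N}\sim v(x_N)\log2 .$$

**Example 2.** Suppose we know only that $\mathbb E[F_N]\sim2^dd^{-1/2}(\pi\log N)^{(d-1)/2}$, as for Gaussian samples. Theorem 3 gives $\log(x_{2^{j+1}}/x_{2^j})\sim1/(2j)$, so $x_{2^j}$ is regularly varying in $j$ with index $1/2$. It follows that $G(x)=\exp(-x^2L(x))$ with $L$ slowly varying.

### 4.3. Power growth and truncated tails

**Theorem 4.** *The sequence $\mathbb E[F_N]$ is regularly varying with some index $\alpha>0$ if and only if $x^*<\infty$ and $F(x^*-x)=x^kL(1/x)$ for some $k\ge0$ and some $L$ slowly varying at infinity. The indices satisfy*
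$$\alpha=\frac{d-1}{2k+d-1}.$$
*In that case, $\mathbb E[F_N]/N^\alpha$ has a finite positive limit if and only if $L$ has one.*

Combining the three theorems with the classical description of the Fréchet and Weibull domains gives one criterion.

**Corollary 1.** *The radius $|X|$ is in the max-domain of attraction of an extreme value distribution if and only if $\mathbb E[F_N]$ is regularly varying with index less than $1$ and has a limit in $(2^d,\infty]$.*

## 5. Bounded support and data interpolation

By Theorem 4, regular power growth forces bounded support. We now look for the exact borderline. The hull is almost surely simplicial, and each vertex lies in at least $d$ facets, so $V_N\le F_N$.

**Theorem 5.** *If $x^*<\infty$, then*
$$\sum_N\frac1{N\,(\mathbb E[F_N])^{\theta}}\le\sum_N\frac1{N\,(\mathbb E[V_N])^{\theta}}<\infty .$$
*Conversely, if the first series converges and $\mathbb E[F_N]$ is within constant factors of a nondecreasing sequence, then $x^*<\infty$.*

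If only a lower bound is known, $\mathbb E[F_N]$ may oscillate far above it. The next theorem shows that this changes the answer in the plane and in no other dimension. For a nondecreasing function $\varphi:[1,\infty)\to(0,\infty)$, put
$$I_2(\varphi)=\sum_N\frac{\log N}{N\varphi(N)^2},\qquad I_d(\varphi)=\sum_N\frac1{N\varphi(N)^{2/(d-1)}}\quad(d\ge3).$$

**Theorem 6.**

*(a) If $I_d(\varphi)<\infty$ and $\mathbb E[F_N]\ge\varphi(N)$ for all large $N$, then $x^*<\infty$.*

*(b) If $I_d(\varphi)=\infty$ and $\varphi(x)=x^{o(1)}$, then there is a spherically symmetric distribution in $\mathbb R^d$ with unbounded support such that $\mathbb E[F_N]\ge\mathbb E[V_N]\ge\varphi(N)$ for all large $N$.*

Table 1 gives examples.

| Dimension | Gaussian order | Lower bound possible with unbounded support | Lower bound forcing bounded support |
|---|---|---|---|
| $d=2$ | $(\log N)^{1/2}$ | $\log N\,(\log\log N)^{1/2}$ | $\log N\,(\log\log N)^{1/2+\delta}$ |
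| $d\ge3$ | $(\log N)^{\frac{d-1}2}$ | $(\log N\,\log\log N)^{\frac{d-1}2}$ | $(\log N)^{\frac{d-1}2}(\log\log N)^{\frac{d-1}2+\delta}$ |

*Table 1. Lower bounds on $\mathbb E[F_N]$ valid for all large $N$. Here $\delta>0$ is arbitrary.*

The application in [14] concerns the probability $p_{N,d}$ that $X_{N+1}$ falls outside the hull of the first $N$ points. Efron's identity [7] reads $p_{N,d}=\mathbb E[V_{N+1}]/(N+1)$. Hence, for every distribution in our setting with unbounded support and every $\delta>0$,
$$p_{N,d}\le N^{-1}(\log N)^{\max\{1,\,(d-1)/2\}+\delta}\quad\text{for infinitely many }N .$$
By Theorem 6(b), this statement fails for $\delta=0$. Theorems 5 and 6 are proved in Appendix C.

## Appendix A. Proof of Theorem 1

### A.1. Basic formulas and estimates

*Verification of the first identity in (2).* First let $X_i=Z_i/b_i$, where $b_i>0$ and the $Z_i$ are the rows of a standard Gaussian matrix $Z$. With $b=(b_1,\dots,b_d)$ we have $\operatorname{dist}=1/|Z^{-1}b|$. By rotation invariance this has the law of $1/(|b|\,|Z^{-1}e_1|)$. The variable $1/|Z^{-1}e_1|$ is the distance from $Z_1$ to the span of the other rows, so it is the modulus of a standard normal variable. On the other hand, the minimum of the $d$ planar radii has tail $e^{-|b|^2x^2/2}$. Its product with $|\cos\Theta|$ therefore has the same law as $\operatorname{dist}$.

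Now fix a bounded continuous test function. Let $D(r)$ be the difference of its expectations on the two sides when $|X_i|=r_i$ for all $i$. The function $D$ is bounded and continuous on $(0,\infty)^d$, and we have shown that
$$\int D(r)\prod_ir_i^{d-1}e^{-b_i^2r_i^2/2}\,\mathrm dr=0\quad\text{for all }b .$$
Uniqueness of Laplace transforms gives $D=0$. It remains to average over the radii. ∎

For $0<\varepsilon\le1$ put $a_\varepsilon(s)=\big(\varepsilon/(1-e^{-2\varepsilon s})\big)^{1/2}$, and put $a_0(s)=(2s)^{-1/2}$. For $0\le\varepsilon\le1$ define
$$w_\varepsilon(s)=\frac2\pi e^{-\varepsilon s}a_\varepsilon(s),\qquad T_\varepsilon U(t)=\int_0^\infty U(t+s)w_\varepsilon(s)\,\mathrm ds .$$
Each $a_\varepsilon$ is convex and strictly decreasing. The kernel $w_\varepsilon$ is continuous in $\varepsilon$ and at most $w_0$, and it equals $\varepsilon^{1/2}w(\varepsilon s)$ for $\varepsilon>0$. Moreover,
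$$\int_0^sa_\varepsilon(r)w_\varepsilon(s-r)\,\mathrm dr=1\qquad(s>0). \tag{6}$$
For $\varepsilon=0$ this is the beta integral $B(\frac12,\frac12)=\pi$. For $\varepsilon>0$ the substitution $y=e^{2\varepsilon r}$ reduces it to the same integral. We need the following form of Abel's inversion formula.

**Lemma 2.** *Let $U$ be bounded, nonincreasing and right-continuous on $[t_0,\infty)$, with $U(\infty)=0$ and $T_\varepsilon U(t_0)<\infty$. Then $T_\varepsilon U$ is continuous, tends to $0$, and is strictly decreasing where it is positive. Moreover,*
$$U(t)=\int_t^\infty a_\varepsilon(y-t)\,|\mathrm dT_\varepsilon U(y)|\qquad(t\ge t_0).$$

*Proof.* Write $U(t)=\mu((t,\infty))$. By Tonelli's theorem,
$$T_\varepsilon U(t)=\int_t^\infty\Big(\int_{(y,\infty)}w_\varepsilon(z-y)\,\mu(\mathrm dz)\Big)\mathrm dy .$$
The inner integral is positive whenever $U(y)>0$. This proves the first assertions. The last follows from Tonelli's theorem and (6). ∎

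A coordinate of a uniform unit vector has density proportional to $(1-y^2)^{(d-3)/2}$. Hence, with constants depending only on $d$,
$$c\,G(x)\le\mathbb E\big[(1-x^2/|X|^2)_+^{(d-1)/2}\big]\le C\,G(x). \tag{7}$$
Put
$$\kappa(p)=u(\tau(p)),\qquad \omega(p)=\frac{F(e^{\tau(p)})}p,\qquad W(s)=\int_0^sw=\frac2\pi\arccos e^{-s}.$$

**Lemma 3.** *For $0<q<p<1$,*
$$\Phi(p)\le p\,\kappa(p)^{d-1}\le Cp^d\omega(p), \tag{8}$$
$$\kappa(q)\,W(\tau(q)-\tau(p))\le p,\qquad \kappa(p)\ge(p-q)\,a_1(\tau(q)-\tau(p)). \tag{9}$$
*For $p<1/2$ we also have*
$$p\,\kappa(p)^{d-1}\le\Phi(2p). \tag{10}$$

*Proof.* The first inequalities in (8) and (9) follow from (3) and the monotonicity of $u$. Hölder's inequality, (2) and (7) give $K^{d-1}\le CFG^{d-2}$, which completes (8). Lemma 2 gives $\kappa(p)=\int_0^pa_1(\tau(r)-\tau(p))\,\mathrm dr$, and restricting to $r\in(q,p)$ completes (9).

For (10), let $t=\tau(2p)$ and $\Delta=\tau(p)-t$. Since $w$ decreases,
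$$\int_\Delta^\infty u(t+s)w(s)\,\mathrm ds\le g(t+\Delta)=p .$$
Thus $\int_0^\Delta u(t+s)w(s)\,\mathrm ds\ge p$. On this range $u(t+s)\ge\kappa(p)$, so $h(t)\ge p\,\kappa(p)^{d-1}$. ∎

*Proof of Lemma 1.* Since $\omega(p)\le1/p$, (8) gives $\Phi(p)\le Cp^{d-1}$. Hence $d+1\le\mathbb E[F_N]\le CN$, the upper bound coming from (4). This restricts the index to $[0,1]$.

The second term in (4) contributes $o(1)$. The integral of the first term is the Laplace–Stieltjes transform, at $N-d$, of $\Psi(s)=\Phi(\min\{1,2(1-e^{-s})\})$. This transform is monotone, so its regular variation can be tested on the integers. By Karamata's theorem [3, Theorem 1.7.1′], it is regularly varying with index $-(d-\alpha)$ if and only if $\Psi$ is regularly varying at $0$ with index $d-\alpha$. It is then asymptotic to $\Gamma(d+1-\alpha)\Psi(1/N)$. Since $2(1-e^{-s})\sim2s$, the lemma follows. ∎

### A.2. The limit equation

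**Lemma 4.** *Let $\alpha,\varepsilon_0,\gamma,\sigma_0$ be as in Theorem 1, so that $\varepsilon_0=0$ if $\alpha>0$. Put $\rho=d-\alpha$ and $T=T_{\varepsilon_0}$. Let $U$ be bounded, nonincreasing and right-continuous on $[0,\infty)$, with $U(\infty)=0$. Suppose that $f=TU$ satisfies*
$$f(0)=1,\qquad T(U^d)=f^\rho\ \text{ on }[0,\infty). \tag{11}$$
*Let $\sigma:(0,1]\to[0,\infty)$ be the inverse of $f$. If, for some $\lambda\in(0,1)$,*
$$\sigma(\lambda q)-\sigma(q)\le Cq^\gamma\qquad(0<q\le1), \tag{12}$$
*then $\sigma=\sigma_0$.*

*Proof.* **Step 1: $\sigma_0$ comes from a solution $U_0$ of (11).** The Laplace transform of $w_{\varepsilon_0}$ is $\hat w(z)=\varepsilon_0^{-1/2}m(z/\varepsilon_0)$ if $\varepsilon_0>0$, and $\hat w(z)=(2/(\pi z))^{1/2}$ if $\varepsilon_0=0$.

Suppose $\alpha=0$. The definition of $\beta$ says precisely that $\hat w(d\beta)=\hat w(\beta)^d$. Hence $U_0(t)=c_0e^{-\beta t}$, with $c_0=1/\hat w(\beta)$, solves (11), and $TU_0(t)=e^{-\beta t}$.

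Suppose $\alpha>0$, and put $r=1/\gamma-1/2\ge0$. Let $U_0(t)=c_0(1-t/b)^r$ for $t<b$, and $U_0(t)=0$ otherwise. With $B_r=\frac{\sqrt2}\pi B(\frac12,r+1)$,
$$TU_0(t)=c_0\sqrt b\,B_r\,(1-t/b)_+^{1/\gamma},\qquad T(U_0^d)(t)=c_0^d\sqrt b\,B_{dr}\,(1-t/b)_+^{dr+1/2}.$$
We have $dr+\frac12=\rho/\gamma$. Define $c_0,b>0$ by requiring both coefficients to equal $1$.

In both cases the inverse of $TU_0$ is $\sigma_0$.

**Step 2: the equation for the inverse.** Write $a=a_{\varepsilon_0}$ and $z(p)=U(\sigma(p))$. Apply Lemma 2 to $U$ and to $U^d$, and substitute $q=f(y)$. For $0<p\le1$ this gives
$$z(p)=\int_0^pa(\sigma(q)-\sigma(p))\,\mathrm dq,\qquad z(p)^d=\int_0^pa(\sigma(q)-\sigma(p))\,\rho q^{\rho-1}\,\mathrm dq .$$
Since $T(U^d)\le U^{d-1}TU$, we also have $z(p)^{d-1}\ge p^{\rho-1}$. The same statements hold for $\sigma_0$ and $z_0=U_0\circ\sigma_0$. Put
$$D_p(q)=a(\sigma(q)-\sigma(p))-a(\sigma_0(q)-\sigma_0(p)).$$
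Then
$$\int_0^pD_p(q)\,\mathrm dq=z(p)-z_0(p),\qquad\int_0^pD_p(q)\,\rho q^{\rho-1}\,\mathrm dq=z(p)^d-z_0(p)^d. \tag{13}$$

**Step 3: a maximum principle.** Let $M=\sum_{i=0}^{d-1}z(p)^iz_0(p)^{d-1-i}$. By (13),
$$\int_0^pD_p(q)\,\big(M-\rho q^{\rho-1}\big)\,\mathrm dq=0 .$$
The weight is positive, because $1\le\rho\le d$ gives $M\ge d\,p^{\rho-1}>\rho q^{\rho-1}$ for $q<p$.

Let $\delta=\sigma-\sigma_0$, a continuous function with $\delta(1)=0$. If $\delta$ attains its minimum or its maximum over $(0,1]$ at $p$, then $D_p$ has constant sign and must vanish. Since $a$ is strictly decreasing, $\delta$ is then constant on $(0,p]$.

Suppose that $\delta$ has a limit $\ell\in(-\infty,\infty]$ at $0$. If $\delta$ took a value below $\ell$, it would attain a minimum below $\ell$ and would equal that minimum near $0$, a contradiction. Values above $\ell$ are excluded in the same way. Thus $\delta$ is constant, and $\delta=0$.

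It remains to show that the limit exists. For $\alpha>0$, (12) shows that the monotone function $\sigma$ is bounded, and we are done.

**Step 4: existence of the limit for $\alpha=0$.** Now $\rho=d$ and $z_0(p)=c_0p$, with $c_0\ge1$ by Step 2. From (13) and the inequality $z^d-z_0^d\ge d\,z_0^{d-1}(z-z_0)$ we get
$$\int_0^pD_p(q)\,\big[(c_0p)^{d-1}-q^{d-1}\big]\,\mathrm dq\le0 .$$
Put $p=e^{-x}$, $q=e^{-x-s}$ and $\tilde\sigma(x)=\sigma(e^{-x})$. Convexity of $a$ gives
$$D_p(q)\ge-|a'(s/\beta)|\,\big[\tilde\sigma(x+s)-\tilde\sigma(x)-s/\beta\big].$$
Let $j(s)$ be the positive multiple of $|a'(s/\beta)|\,(c_0^{d-1}-e^{-(d-1)s})\,e^{-s}$ for which $\int_0^\infty sj(s)\,\mathrm ds=1$. This normalization is possible because the expression is $O(s^{-3/2})$ at $0$ and decays exponentially at infinity. The last two displays give
$$\int_0^\infty j(s)\,[\tilde\sigma(x+s)-\tilde\sigma(x)]\,\mathrm ds\ge\frac1\beta\qquad(x\ge0), \tag{14}$$
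where the left side may be infinite.

The function $J(s)=\int_s^\infty j$ is a probability density on $(0,\infty)$ with finite mean. By (12),
$$0\le\tilde\sigma(x+s)-\tilde\sigma(x)\le C(1+s). \tag{15}$$
Put $\eta(x)=\delta(e^{-x})=\tilde\sigma(x)-x/\beta$ and $\bar\eta(x)=\int_0^\infty J(s)\eta(x+s)\,\mathrm ds$. For $x<x'$, Tonelli's theorem and (14) give
$$\bar\eta(x')-\bar\eta(x)=\int_x^{x'}\!\!\int_0^\infty j(s)[\tilde\sigma(y+s)-\tilde\sigma(y)]\,\mathrm ds\,\mathrm dy-\frac{x'-x}\beta\ge0 .$$
So $\bar\eta$ is nondecreasing. By (15), $\eta-\bar\eta$ is bounded. If $\bar\eta\to\infty$, then $\eta\to\infty$ and the limit exists.

Otherwise $\bar\eta$ converges and $\eta$ is bounded. We use the Wiener–Pitt theorem [15, Chapter II]: a bounded, slowly decreasing function converges at $+\infty$ if its convolution with an integrable kernel converges there and the Fourier transform of the kernel has no real zero. Extend $\eta$ by zero to the negative axis. It is slowly decreasing at $+\infty$ because $\eta(x+s)-\eta(x)\ge-s/\beta$. The Fourier transform of $J$ equals $1$ at the origin, and for $\xi\ne0$,
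$$\int_0^\infty J(s)\sin(\xi s)\,\mathrm ds=\frac1\xi\int_0^\infty j(s)(1-\cos\xi s)\,\mathrm ds\ne0 .$$
Hence $\eta$ converges. ∎

### A.3. Passage to the limit

We use Potter's bound [3, Theorem 1.5.6]. If $\psi$ is regularly varying at $0$ with index $r$, and $r'<r$, then $\psi(qp)\le2q^{r'}\psi(p)$ for all $q\le1$ and all sufficiently small $p$.

*Proof of Theorem 1.* The functions $\varepsilon(p)$ and $\Phi(p)$ are regularly varying at $0$, with indices $\gamma$ and $\rho=d-\alpha$. Fix $\lambda\in(\sqrt{\varepsilon_0},1)$. By (8), $\kappa(p)\ge p\,\varepsilon(p)^{-1/2}$, so (9) gives
$$W(\tau(\lambda p)-\tau(p))\le\lambda^{-1}\varepsilon(\lambda p)^{1/2}.$$
For small $p$ the right side is at most some $y_0<1$. On $[0,y_0]$ we have $W^{-1}(y)=-\log\cos(\pi y/2)\le Cy^2$. Therefore
$$\tau(\lambda p)-\tau(p)\le C\varepsilon(p)\quad\text{for small }p. \tag{16}$$

Take any sequence $p_n\to0$, put $\varepsilon_n=\varepsilon(p_n)$, and define for $t\ge0$
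$$U_n(t)=\frac{\sqrt{\varepsilon_n}}{p_n}\,u(\tau(p_n)+\varepsilon_nt),\qquad f_n(t)=\frac{g(\tau(p_n)+\varepsilon_nt)}{p_n}.$$
By (3),
$$f_n=T_{\varepsilon_n}U_n,\qquad f_n(0)=1,\qquad T_{\varepsilon_n}(U_n^d)=\frac{\Phi(p_nf_n)}{\Phi(p_n)}. \tag{17}$$
The inverse of $f_n$ is $\sigma_n(q)=(\tau(qp_n)-\tau(p_n))/\varepsilon_n$, and $U_n$ vanishes outside the range of $\sigma_n$. For large $n$ and all $q\le1$, (16) and (10) give
$$\sigma_n(\lambda q)-\sigma_n(q)\le C\,\frac{\varepsilon(qp_n)}{\varepsilon(p_n)},\qquad U_n(\sigma_n(q))^{d-1}\le\frac{\Phi(2qp_n)}{q\,\Phi(p_n)}. \tag{18}$$

We claim that $U_n(t)\le C/(1+t)$ uniformly in large $n$. If $\alpha>0$, Potter's bound makes the first right side in (18) at most $Cq^{\gamma/2}$. Summing over $q=1,\lambda,\lambda^2,\dots$ gives $\sigma_n\le C$. The second inequality at $q=1$ gives $U_n\le C$, and the claim follows. If $\alpha=0$, the two right sides are at most $Cq^{-1/2}$ and $Cq^{(d-1)/2}$. Hence $\sigma_n(q)\le Cq^{-1/2}$ and $U_n(\sigma_n(q))\le Cq^{1/2}$, and the claim follows again.

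By Helly's theorem, a subsequence of $U_n$ converges almost everywhere to a nonincreasing right-continuous function $U$ with $0\le U(t)\le C/(1+t)$. The function $w_0(s)/(1+s)$ is integrable. Dominated convergence therefore gives, at every $t\ge0$,
$$f_n\to f:=T_{\varepsilon_0}U,\qquad T_{\varepsilon_n}(U_n^d)\to T_{\varepsilon_0}(U^d).$$
The monotone functions $\Phi(p_nq)/\Phi(p_n)$ converge to $q^\rho$ uniformly on $[0,1]$. Thus (17) yields (11).

By Lemma 2, $f$ is continuous and strictly decreasing where it is positive. So $\sigma_n$ converges pointwise to its inverse $\sigma$, and (18) yields (12). Lemma 4 gives $\sigma=\sigma_0$. Every sequence $p_n\to0$ has a subsequence with this limit, which proves the theorem. ∎

## Appendix B. Proofs for the three families

The following lemma collects Theorems 4.1, 4.4 and 4.5 and formula (4.19) of [9], applied to the squares of the variables.

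**Lemma 5 (Hashorva and Pakes).** *Let $Y>0$ and $B\sim\mathrm{Beta}(\mu,\nu)$ be independent, let $Z=Y\sqrt B$, and let $k\ge0$.*

*(i) $P(Y>x)$ is regularly varying at infinity with index $-k$ if and only if $P(Z>x)$ is. Then $P(Z>x)\sim\mathbb E[B^{k/2}]\,P(Y>x)$.*

*(ii) The tail of $Y$ satisfies (5) with a function $v$ if and only if the tail of $Z$ does. Then $P(Z>x)\sim\frac{\Gamma(\mu+\nu)}{\Gamma(\mu)}(2v(x))^\nu P(Y>x)$.*

*(iii) Let $Y$ have upper endpoint $1$. Then $P(Y>1-x)$ is regularly varying at $0$ with index $k$ if and only if $P(Z>1-x)$ is so with index $k+\nu$. In that case $P(Z>1-x)\sim c\,x^\nu P(Y>1-x)$, where $c=c(\mu,\nu,k)>0$.*

We apply it to four pairs of tails:

- $(F,2G)$, with $(\mu,\nu)=(\frac12,\frac{d-1}2)$;
- $(F,K)$, with $(\mu,\nu)=(1,\frac{d-2}2)$ for $d\ge3$, while $K=F$ for $d=2$;
- $(K,2G)$ and $(K^d,H)$, both with $(\mu,\nu)=(\frac12,\frac12)$.

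We also use that the inverse of a monotone regularly varying function of nonzero index is regularly varying with the reciprocal index [3, Theorem 1.5.12].

### B.1. Polynomial tails

*Proof of Theorem 2.* If $F$ has index $-k$, Lemma 5(i) gives $2G\sim m(k)K$ and $H\sim m(dk)K^d$. By Lemma 1, $\mathbb E[F_N]\to c_d(k)$.

Conversely, let $\mathbb E[F_N]$ have a finite limit. By Lemma 1, $A(p)$ tends to some $A_0\in[1,\infty)$.

If $A_0>1$, Theorem 1 gives $\tau(qp)-\tau(p)\to k^{-1}\log(1/q)$, where $c_d(k)=2^dA_0$. Thus $e^{\tau(p)}$ is regularly varying at $0$ with index $-1/k$. Its inverse $2G$ is regularly varying at infinity with index $-k$, and so is $F$ by Lemma 5(i).

If $A_0=1$, put $Y_t=u(t+S)/g(t)$. Then $\mathbb E[Y_t]=1$, and $\mathbb E[Y_t^d]\to1$ as $t\uparrow\log x^*$. Hence $\mathbb E[Y_t^2]\to1$, and $Y_t\to1$ in probability. Since $u$ is monotone and $S$ has a positive density on $(0,\infty)$, it follows that $u(t+s)/g(t)\to1$ for every $s>0$. This forces $x^*=\infty$ and shows that $K$ is slowly varying. By Lemma 5(i), so is $F$. ∎

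### B.2. Exponential tails

*Proof of Theorem 3.* Let $v(x)\to0$. By inversion of monotone functions, (5) for $G$ is equivalent to
$$\frac{\tau(qp)-\tau(p)}{v(e^{\tau(p)})}\to\log\frac1q\quad\text{as }p\to0,\text{ for every }q>0. \tag{19}$$

Assume (5) for $F$. By Lemma 5(ii) it holds for $K$ and $G$, and hence for $K^d$ with $v/d$ in place of $v$. The same lemma gives $2G\sim(2v/\pi)^{1/2}K$ and $H\sim(2v/(\pi d))^{1/2}K^d$. Therefore
$$A(p)\sim d^{-1/2}\Big(\frac{\pi}{2v(e^{\tau(p)})}\Big)^{(d-1)/2}\to\infty .$$
Applying (19) to $(p,q)$ and to $(qp,1/q)$ shows that $v(e^{\tau(p)})$ is slowly varying. Since $x_N=e^{\tau(2/N)}$, Lemma 1 and (19) give the slow variation of $\mathbb E[F_N]$ and both asymptotic formulas.

Conversely, let $\mathbb E[F_N]$ be slowly varying and tend to infinity. By Lemma 1, Theorem 1 applies with $\alpha=\varepsilon_0=0$. It gives (19) for $q\le1$, with $v(x)=\varepsilon(2G(x))/\beta\to0$. Slow variation of $\varepsilon(p)$ extends this to $q>1$. So $G$ satisfies (5), and $F$ does too by Lemma 5(ii). ∎

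### B.3. Truncated tails

*Proof of Theorem 4.* Assume the condition on $F$, and rescale so that $x^*=1$. By Lemma 5(iii), $G(1-x)$ has index $k+\frac{d-1}2$. Also $G(1-x)\sim c\sqrt x\,K(1-x)$ and $H(1-x)\sim c'\sqrt x\,K(1-x)^d$. Hence
$$A(2G(1-x))\sim c''x^{-(d-1)/2}.$$
So $A$ has index $-(d-1)/(2k+d-1)$, and Lemma 1 applies.

Conversely, let $\mathbb E[F_N]$ have index $\alpha>0$. By Lemma 1, $\alpha\le1$ and Theorem 1 applies. Thus
$$\tau(p/2)-\tau(p)\sim b(1-2^{-\gamma})\,\varepsilon(p).$$
Sum this relation over $p,p/2,p/4,\dots$, using Potter's bound for domination. We find that $x^*<\infty$ and $\log x^*-\tau(p)\sim b\,\varepsilon(p)$.

Rescale so that $x^*=1$. Then $1-e^{\tau(p)}\sim b\,\varepsilon(p)$ has index $\gamma$. Its inverse $2G(1-x)$ has index
$$\frac1\gamma=k+\frac{d-1}2,\qquad\text{where }k=\frac{(d-1)(1-\alpha)}{2\alpha}\ge0 .$$
By Lemma 5(iii), $F(1-x)$ has index $k$.

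In both directions, each step takes a function asymptotic to a constant multiple of a power to another such function. This proves the last assertion. ∎

## Appendix C. Proofs of Theorems 5 and 6

Put $\omega_0=1$ and $\omega_j=\omega(2^{-j})$ for $j\ge1$. Since $F$ is nonincreasing and at most $1$,
$$\omega_{j+l}\le2^l\omega_j\quad(j,l\ge0),\qquad\text{and in particular }\omega_j\le2^j. \tag{20}$$

Part (i) of the next lemma expresses boundedness through the $\omega_j$. Parts (ii) and (iii) are wet-part estimates of the kind used in [2, 6, 11].

**Lemma 6.**

*(i) $x^*<\infty$ if and only if $\sum_j\omega_j^{-\theta}<\infty$.*

*(ii) For every $x>0$, $\mathbb E[V_N]\ge N\,P(|X|\ge x)\,(1-G(x))^N$. In particular, $\mathbb E[V_N]\ge\omega_j/4$ for $2^{j-1}<N\le2^j$.*

*(iii) For $2^n\ge2d$, $\ \mathbb E[F_{2^n}]\le C_0\max_{0\le i\le n}\omega_i\exp(-2^{n-i}/16)$, where $C_0$ depends only on $d$.*

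*Proof.* (i) Let $\Delta_j=\tau(2^{-j-1})-\tau(2^{-j})$. We have
$$c\,\omega_j^{-\theta}\le1-e^{-2\Delta_j}\le C\,\omega_{j+1}^{-\theta}.$$
The left inequality combines the second inequalities of (8) and (9), with $p=2^{-j}$ and $q=p/2$. For the right one, use (7) at $x=e^{\tau(2^{-j})}$ and keep only the event $|X|>xe^{\Delta_j}$. Finally, $x^*<\infty$ exactly when $\sum\Delta_j<\infty$, which is equivalent to $\sum(1-e^{-2\Delta_j})<\infty$.

(ii) The point $X_1$ is a vertex if all other points lie on the origin's side of the hyperplane through $X_1$ orthogonal to $X_1$. Given $X_1$, this has probability $(1-G(|X_1|))^{N-1}$. For the second assertion take $x=e^{\tau(2^{-j})}$, so that $G(x)\le1/(2N)$.

(iii) For $N=2^n\ge2d$, (4) gives $\mathbb E[F_N]\le N^d\int_0^1e^{-Np/4}\,\mathrm d\Phi(p)$. Split the integral at the points $2^{-i}$, $1\le i\le n$, and use (8):
$$\mathbb E[F_N]\le C\sum_{i=0}^n2^{d(n-i)}\exp(-2^{n-i}/8)\,\omega_i .$$
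The claim follows because $\sum_l2^{dl}\exp(-2^l/16)<\infty$. ∎

### C.1. Conditions that force bounded support

*Proof of Theorem 6(a).* Put $\varphi_n=\varphi(2^n)/C_0$. By monotonicity, $I_d(\varphi)<\infty$ implies $\sum_n\varphi_n^{-\theta}<\infty$, and for $d=2$ it implies $\sum_nn\varphi_n^{-2}<\infty$. By Lemma 6(iii) there is $n_0$, with $\varphi_{n_0}\ge1$, such that
$$\text{for every }n\ge n_0\text{ there is }i\le n\text{ with }\ \omega_i\ge\varphi_n\exp(2^{n-i}/16). \tag{21}$$

Call an index $j\ge0$ *good* if $\omega_j\ge\varphi_j$, and *bad* otherwise. The good indices contribute a finite amount to $\sum\omega_j^{-\theta}$. We show that each bad index is preceded by a run of good indices long enough to pay for it.

Let $j\ge n_0$ be bad, and put $r_j=\varphi_j/\omega_j>1$. Choose an integer $l\ge0$ with $2^l<r_j\le2^{l+1}$, and take $i$ from (21) with $n=j+l$. If $i\ge j$, then (20) would give $\omega_i\le2^l\omega_j<\varphi_j\le\varphi_n$, which is impossible. Hence $i<j$, and (21) gives
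$$\omega_i\ge\varphi_j\,2^{L},\qquad L=\frac{r_j\,2^{j-i}}{32}. \tag{22}$$
Since $\omega_i\le2^i$ and $\varphi_j\ge1$, we have $L\le i$. For every integer $0\le t\le L$, (20) gives
$$\omega_{i-t}\ge2^{-t}\omega_i\ge\varphi_j\ge\varphi_{i-t}.$$
All these indices are good.

Let $I$ be the maximal interval of good indices containing $i$, and let $e(I)$ be its largest element. Then $i\le e(I)<j$, and the number of elements of $I$ satisfies $|I|\ge L\ge r_j2^{j-e(I)}/32$. Consequently,
$$\omega_j^{-\theta}=r_j^\theta\varphi_j^{-\theta}\le(32|I|)^\theta\,2^{-\theta(j-e(I))}\,\varphi_{e(I)}^{-\theta}.$$
Summing over $j$ for each $I$, we obtain
$$\sum_{j\ge n_0,\ j\text{ bad}}\omega_j^{-\theta}\le C\sum_I|I|^\theta\varphi_{e(I)}^{-\theta}, \tag{23}$$
where $I$ runs over the finite maximal intervals of good indices. These intervals are disjoint.

If $d\ge3$, then $\theta\le1$, and the term of $I$ is at most $\sum_{i\in I}\varphi_i^{-\theta}$. If $d=2$, then $\theta=2$. Since $|I|^2\le2\sum_{i\in I}(i+1)$, the term is at most $2\sum_{i\in I}(i+1)\varphi_i^{-2}$. In both cases (23) is finite, and Lemma 6(i) gives $x^*<\infty$. ∎

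*Proof of Theorem 5.* The first assertion follows from Lemma 6(i) and (ii) by summing over dyadic blocks.

For the converse, choose a nondecreasing $\varphi$ with $\varphi(N)\le\mathbb E[F_N]\le C\varphi(N)$. In the notation of the preceding proof, $\sum\varphi_n^{-\theta}<\infty$, and the argument applies up to (22). Lemma 6(ii) now gives $\omega_i\le C\varphi_i\le C\varphi_j$ for $i<j$. So $L$ in (22) is bounded, and hence $r_j$ is bounded. Thus $\sum\omega_j^{-\theta}<\infty$, and $x^*<\infty$. ∎

### C.2. Unbounded distributions with many vertices

*Proof of Theorem 6(b) for $d\ge3$.* For a constant $M$ to be chosen, put
$$\eta(y)=(M\varphi(y^2))^{-\theta},\qquad r(s)=\exp\int_1^s\eta(y)\,\frac{\mathrm dy}y .$$
Let $|X|=r(Y)$, where $P(Y>s)=1/s$ for $s\ge1$. Since $I_d(\varphi)=\infty$, the support is unbounded.

The function $\eta$ is nonincreasing, so $1-r(s)^2/r(Y)^2\le2\eta(s)\log(Y/s)$ when $Y>s$. Given $Y>s$, the variable $\log(Y/s)$ is standard exponential. Hence (7) gives
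$$G(r(s))\le\frac{C_1}{M\,s\,\varphi(s^2)},$$
where $C_1$ depends only on $d$.

Take $s=N/(M\varphi(N))$. For large $N$ we have $s^2\ge N$, so $G(r(s))\le C_1/N$. By Lemma 6(ii), $\mathbb E[V_N]\ge M\varphi(N)(1-C_1/N)^N$. With $M=e^{2C_1}$, this is at least $\varphi(N)$ for large $N$. ∎

*Proof of Theorem 6(b) for $d=2$.* For $j\ge1$ put
$$n_j=\exp(2^j),\qquad\psi_j=2\varphi(n_{j+2}),\qquad N_j=\psi_jn_j,\qquad\zeta_j=\min\{1,\,2^{j-1}/\psi_j\}.$$
Then $n_{j+1}=n_j^2$ and $\psi_j=n_j^{o(1)}$. Let $r_0=1$ and $r_j=r_{j-1}/\cos\zeta_j$. Give the circle of radius $r_j$ the mass $1/n_j$ for $j\ge1$, and put the remaining mass on the unit circle.

The terms of $I_2(\varphi)$ with $n_{j+2}<N\le n_{j+3}$ sum to at most $C4^j/\psi_j^2$. Hence $\sum\zeta_j^2=\infty$, and $r_j\to\infty$.

For large $j$,
$$G(r_j)=\sum_{i>j}\frac{\arccos(r_j/r_i)}{\pi n_i}\le\frac{\zeta_{j+1}}{\pi n_{j+1}}+\frac1{n_{j+1}^2}\le\frac{\zeta_{j+1}}{2n_{j+1}}\le\frac{2^{j-1}}{N_{j+1}}.$$
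Since $1-y\ge e^{-2y}$ on $[0,\frac12]$, Lemma 6(ii) gives
$$\mathbb E[V_N]\ge\frac N{n_j}\exp\Big(-\frac{2^jN}{N_{j+1}}\Big).$$
The right side is a log-concave function of the real variable $N$. At $N=N_{j+1}$ it equals $\psi_{j+1}\ge\psi_j$. At $N=N_j$ it is at least $\psi_j\exp(-2^j/n_j)\ge\psi_j/2$. Therefore
$$\mathbb E[V_N]\ge\psi_j/2=\varphi(n_{j+2})\qquad(N_j\le N\le N_{j+1}).$$
For large $j$ we have $N_{j+1}\le n_{j+2}$, so this bound is at least $\varphi(N)$. The intervals $[N_j,N_{j+1}]$ cover all large $N$. ∎
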